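# A short convergence proof for a modified SQP algorithm for minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Chen, Chen and Li proposed an SQP algorithm for finite minimax problems that combines a working set, a correction direction and a nonmonotone line search. We give a short, self-contained proof of its global and superlinear convergence under their hypotheses, with a sign misprint in the working set rule corrected. Global convergence requires continuous differentiability, linear independence, a compact level set, and bounded, uniformly positive definite Hessian approximations. The superlinear rate also requires twice continuous differentiability, second order sufficiency and strict complementarity at one accumulation point, and a Dennis–Moré condition. Two estimates at the corrected trial point yield the unit step, the convergence of the whole sequence and the rate.

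*Keywords:* Minimax problems; SQP algorithm; Nonmonotone line search; Global convergence; Superlinear convergence

## 1. Introduction

Let $f_j:\mathbb R^n\to\mathbb R$, $j\in I=\{1,\dots,m\}$, be smooth functions. This paper concerns the problem

$$
(P)\qquad \min_{x\in\mathbb R^n}F(x),\qquad F(x)=\max_{j\in I}f_j(x).
$$

Put $L(x,\lambda)=\sum_j\lambda_jf_j(x)$, and let $\nabla L$ and $\nabla^2L$ denote derivatives in $x$. A point $x$ is *stationary*, with *multiplier* $\lambda$, if

$$
\lambda\ge0,\qquad \sum_j\lambda_j=1,\qquad \nabla L(x,\lambda)=0,\qquad L(x,\lambda)=F(x). \tag{1.1}
$$

The last equation says that $\lambda$ is supported on the active set $I(x)=\{j:f_j(x)=F(x)\}$.

Sequential quadratic programming (SQP) has long been applied to (P); see Han [2]. Zhou and Tits [3] used a nonmonotone line search to avoid the Maratos effect and obtained two-step superlinear convergence. Hu, Chen, Chen and Li [1] obtained one-step superlinear convergence with a reduced quadratic program and a correction computed from a linear system; a related method appears in [4]. The analysis in [1] refers to [3] for global convergence, to [5] for the isolation of the stationary point, to [6] for active set identification, and to [7] for a bound on the inverse of a bordered matrix. It then derives the rate using projectors and a second bordered matrix.

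The local rate of SQP with full steps is well understood. Stoer and Tapia [8] gave a short treatment for equality constraints, and [9–11] cover more general problems, in part under weaker regularity assumptions. Those results do not show that a globalized method converges, selects the right working set and accepts the full step. The theorem of [1] requires all three.

We prove the global and superlinear convergence theorems of [1] (Theorems 3.1 and 4.4 there) using only compactness, Taylor's formula and the optimality conditions of a convex quadratic program. The simplification has three sources.

1. At the corrected trial point, the gradient of the Lagrangian is $o(\|d^k\|)$ and the active functions agree up to $o(\|d^k\|^2)$, where $d^k$ is the SQP direction. Both the unit step and the rate follow from these two facts, without projectors.
2. The estimates hold along any subsequence tending to the solution. Convergence of the whole sequence is therefore a consequence of the rate, and we need not prove that the stationary point is isolated.
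3. Under strict complementarity, the working set is identified by looking at single components of the residual. The error bound of [6] is not needed.

The individual devices are known. The backward argument in Lemma 3.1 is due to Grippo, Lampariello and Lucidi [12]. Comparing the merit function with the Lagrangian after a correction is classical; see [13]. Passing to a limit of normalized errors is the usual way to prove primal error bounds; compare [9,11]. Capturing a sequence near an accumulation point is familiar from globalized Newton methods; see, e.g., [14]. Our contribution is their arrangement into a short, complete proof.

Section 2 states the algorithm and shows that it is well defined. Sections 3 and 4 treat global convergence and the rate, and Section 5 contains closing remarks.

## 2. Algorithm

Write $g_j=\nabla f_j$, $f=(f_j)_{j\in I}$ and $e=(1,\dots,1)^T$. For $J\subseteq I$, let $N_J(x)$ be the matrix with columns $\binom{g_j(x)}{-1}$, $j\in J$. The following hypotheses hold throughout. In them, $x^0$ is the starting point and the $H_k$ are the symmetric matrices used by the algorithm.

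**(H1)** Each $f_j$ is continuously differentiable.

**(H2)** $N_{I(x)}(x)$ has full column rank for every $x$.

**(H3)** There are $a,b>0$ such that $a\|d\|^2\le d^TH_kd\le b\|d\|^2$ for all $d$ and $k$.

**(H4)** The set $\Omega=\{x:F(x)\le F(x^0)\}$ is compact.

The matrix
$$M(x)=N_I(x)^TN_I(x)+\operatorname{diag}\big((F(x)-f_j(x))^2\big)$$
is positive definite. Indeed, $v^TM(x)v=0$ forces $v$ to be supported on $I(x)$ with $N_I(x)v=0$, so $v=0$ by (H2). Hence the following functions are continuous:

$$
\mu(x)=M(x)^{-1}e,\qquad
\Phi(x)=\begin{pmatrix}\nabla L(x,\mu(x))\\ 1-e^T\mu(x)\\ \min\{F(x)e-f(x),\,\mu(x)\}\end{pmatrix},\qquad
\rho(x)=\|\Phi(x)\|^{1/2}.
$$

The minimum is taken componentwise, and $\mu(x)$ is the multiplier estimate called $\lambda(x)$ in [1]. For $\varepsilon>0$ put

$$
I(x,\varepsilon)=\{j: F(x)-f_j(x)\le\varepsilon\rho(x)\}\supseteq I(x).
$$

**Remark 2.1.** We have fixed the reading of [1] in three places.

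- In [1], $\Phi$ is printed with $f-Fe$ in place of $Fe-f$. This is a misprint: $\Phi$ would then be nonzero at every stationary point with an inactive function, whereas [1] states and uses that it vanishes there.
- In [1], (H2) is written for a generic point $x^k$ and is also applied at accumulation points and stationary points. We state it for all $x$ and need it only on $\Omega$.
- The level set in (H4) is printed with $f$. We read it as a level set of the objective $F$.

**Algorithm A** (working set). Start with $\varepsilon=\varepsilon_{k-1}$. Halve $\varepsilon$ until $J=I(x^k,\varepsilon)$ satisfies

$$
\det\big(N_J(x^k)^TN_J(x^k)\big)\ge\varepsilon. \tag{2.1}
$$

Return $\varepsilon_k=\varepsilon$, $I_k=J$ and $A_k=N_J(x^k)$.

**Algorithm B.** Fix $\varepsilon_{-1}>0$, $\tau\in(2,3)$, $\alpha\in(0,\frac12)$ and $\beta\in(0,1)$. Choose $x^0$ and $H_0$, and put $x^{-2}=x^{-1}=x^0$. For $k=0,1,\dots$, do the following.

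*Step 1.* Run Algorithm A.

*Step 2.* Find the solution $(z_k,d^k)$ and the multiplier $\lambda^k$ of

$$
\min_{z,d}\ z+\tfrac12d^TH_kd\quad\text{s.t.}\quad f_j(x^k)+g_j(x^k)^Td\le F(x^k)+z,\quad j\in I_k. \tag{2.2}
$$

Set $\lambda^k_j=0$ for $j\notin I_k$, and $q_k=(d^k)^TH_kd^k$. Stop if $d^k=0$.

*Step 3.* Let $\tilde H_k=\operatorname{diag}(H_k,1)$ and $r^k_j=f_j(x^k+d^k)-F(x^k)-z_k+\|d^k\|^\tau$ for $j\in I_k$. Solve

$$
\tilde H_k\binom{\tilde d^k}{\tilde z_k}+A_k\gamma=0,\qquad A_k^T\binom{\tilde d^k}{\tilde z_k}=-r^k. \tag{2.3}
$$

If $\|\tilde d^k\|\ge\|d^k\|$, reset $\tilde d^k=0$.

*Step 4.* Let $R_k=\max\{F(x^k),F(x^{k-1}),F(x^{k-2})\}$. Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with

$$
F(x^k+td^k+t^2\tilde d^k)\le R_k-\alpha tq_k. \tag{2.4}
$$

*Step 5.* Set $x^{k+1}=x^k+t_kd^k+t_k^2\tilde d^k$ and choose $H_{k+1}$.

In [1], $H_{k+1}$ comes from a damped BFGS formula. Our proofs do not depend on the update rule.

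In the next three lemmas, statements about iteration $k$ presuppose that $x^0,\dots,x^k\in\Omega$. We check afterwards that this always holds.

**Lemma 2.1.** (i) *A point $x$ is stationary if and only if $\rho(x)=0$, and then $\mu(x)$ is its only multiplier.*

(ii) *Algorithm A terminates, and there is $\varepsilon_*>0$ with $\varepsilon_*\le\varepsilon_k\le\varepsilon_{-1}$ for all $k$.*

**Proof.** (i) The equation $\Phi(x)=0$ says that $\mu(x)$ satisfies (1.1). Conversely, if $\lambda$ satisfies (1.1), then $N_I(x)\lambda=\binom{0}{-1}$ and $M(x)\lambda=e$. Thus $\lambda=\mu(x)$ and $\Phi(x)=0$.

(ii) It suffices to find $\bar\varepsilon>0$ such that the test (2.1) is passed at every point of $\Omega$ whenever $\varepsilon\le\bar\varepsilon$, for then $\varepsilon_*=\min\{\varepsilon_{-1},\bar\varepsilon/2\}$ works. If there is no such $\bar\varepsilon$, the test fails along a sequence $(x,\varepsilon)\to(\bar x,0)$ with $\bar x\in\Omega$ and $J=I(x,\varepsilon)$ constant. In the limit, $J\subseteq I(\bar x)$ and $\det(N_J(\bar x)^TN_J(\bar x))=0$, contrary to (H2). □

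Problem (2.2) amounts to minimizing a strongly convex function of $d$, so it has a unique solution. Its optimality conditions are

$$
\lambda^k\ge0,\qquad e^T\lambda^k=1,\qquad \nabla L(x^k,\lambda^k)=-H_kd^k, \tag{2.5}
$$

together with equality in constraint $j$ whenever $\lambda_j^k>0$.

**Lemma 2.2.** (i) *The directions $d^k$ are bounded, and*

$$
f_j(x^k)+g_j(x^k)^Td^k\le F(x^k)-q_k,\qquad j\in I_k. \tag{2.6}
$$

(ii) *If $d^k=0$, then $x^k$ is stationary. If $x^k\to\bar x$ and $d^k\to0$ along a subsequence, then $\bar x$ is stationary and $\lambda^k\to\mu(\bar x)$ along that subsequence.*

**Proof.** Let $C$ bound all the $\|g_j\|$ on $\Omega$. By (2.5), $a\|d^k\|^2\le q_k\le C\|d^k\|$, so $d^k$ is bounded. Averaging the constraints of (2.2) with the weights $\lambda^k_j$ gives $L(x^k,\lambda^k)-q_k=F(x^k)+z_k$. Any constraint with $j\in I(x^k)$ gives $z_k\ge-C\|d^k\|$. Hence

$$
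0\le F(x^k)-L(x^k,\lambda^k)=-z_k-q_k\le C\|d^k\|. \tag{2.7}
$$

In particular $z_k\le-q_k$, which proves (2.6).

By (2.5) and (2.7), the pair $(x^k,\lambda^k)$ satisfies (1.1) up to errors $O(\|d^k\|)$. This proves the first claim of (ii). It also shows that every cluster point of the bounded multipliers along the subsequence is a multiplier at $\bar x$. By Lemma 2.1(i), that cluster point is $\mu(\bar x)$. □

**Lemma 2.3.** *For each $\delta>0$ there is $\bar t\in(0,1]$, independent of $k$, such that (2.4) holds for all $t\in(0,\bar t\,]$ whenever*

$$
q_k\ge\delta\qquad\text{and}\qquad F(x^k)-f_j(x^k)\ge\delta\quad\text{for all }j\notin I_k. \tag{2.8}
$$

**Proof.** The vectors $x^k$, $d^k$ and $\tilde d^k$ are bounded. So (H1) gives, uniformly in $k$ as $t\downarrow0$,

$$
f_j(x^k+td^k+t^2\tilde d^k)=f_j(x^k)+tg_j(x^k)^Td^k+o(t).
$$

For $j\in I_k$, the right side is at most $F(x^k)-tq_k+o(t)$, by (2.6) and $f_j\le F$. For $j\notin I_k$, it is at most $F(x^k)-\delta+O(t)$. Since $q_k$ is bounded and $q_k\ge\delta$, both bounds are at most $F(x^k)-\alpha tq_k$ for all small $t$, uniformly in $k$. □

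System (2.3) is uniquely solvable, because $\tilde H_k$ is positive definite and $A_k$ has full column rank. If $d^k\ne0$, then (2.8) holds for some $\delta>0$, because $I(x^k)\subseteq I_k$. Thus Step 4 terminates, and $F(x^{k+1})\le R_k\le F(x^0)$. By induction, Algorithm B is well defined and its iterates stay in $\Omega$.

## 3. Global convergence

**Lemma 3.1.** *If Algorithm B does not stop, then $t_kq_k\to0$.*

**Proof.** By (2.4), the sequence $R_k$ is nonincreasing, and by (H4) it has a finite limit $R$. Since $\|x^{k+1}-x^k\|\le2t_k\|d^k\|$ and $t_k\le1$,

$$
\tfrac14\alpha a\|x^{k+1}-x^k\|^2\le\alpha t_kq_k\le R_k-F(x^{k+1}). \tag{3.1}
$$

Suppose that $l(k)\to\infty$ and $F(x^{l(k)})\to R$. Then $x^{l(k)}-x^{l(k)-1}\to0$ by (3.1), so $F(x^{l(k)-1})\to R$ by uniform continuity of $F$ on $\Omega$.

Choose $l(k)\in\{k,k+1,k+2\}$ with $F(x^{l(k)})=R_{k+2}$, and apply this observation twice. Since $k\in\{l(k),l(k)-1,l(k)-2\}$, we obtain $F(x^k)\to R$. Now (3.1) gives the claim. □

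**Theorem 3.1.** *Under (H1)–(H4), Algorithm B either stops at a stationary point of (P) or generates an infinite sequence whose accumulation points are all stationary.*

**Proof.** Lemma 2.2(ii) covers the finite case. Suppose that a subsequence tends to a nonstationary point $\bar x$. Along it, $q_k$ stays away from zero by Lemma 2.2(ii) and (H3). For $j\notin I_k$, Lemma 2.1 gives

$$
F(x^k)-f_j(x^k)>\varepsilon_*\rho(x^k)\to\varepsilon_*\rho(\bar x)>0.
$$

Thus (2.8) eventually holds on the subsequence with a fixed $\delta$. Lemma 2.3 gives $t_kq_k\ge\beta\bar t\delta$, contrary to Lemma 3.1. □

## 4. Rate of convergence

Assume now that the sequence $\{x^k\}$ is infinite. The remaining hypotheses of [1] are as follows. The second is a Dennis–Moré condition [15].

**(H5)** (i) Each $f_j$ is twice continuously differentiable.

(ii) The sequence has an accumulation point $x^*$, stationary by Theorem 3.1, with the following property. Put $\mu^*=\mu(x^*)$, $I_*=I(x^*)$ and $W=\nabla^2L(x^*,\mu^*)$. Then $v^TWv>0$ for every $v\ne0$ such that the numbers $g_j(x^*)^Tv$, $j\in I_*$, are all equal.

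(iii) $\mu^*_j>0$ for all $j\in I_*$.

**(H6)** $\big(\nabla^2L(x^k,\lambda^k)-H_k\big)d^k=o(\|d^k\|)$.

In the next three lemmas, (H1)–(H6) hold and $K$ is **any** infinite index set along which $x^k\to x^*$. All limits and order symbols refer to $k\to\infty$ in $K$, and all statements concern large $k\in K$.

**Lemma 4.1.** *We have $I_k=I_*$, $d^k\to0$ and $\lambda^k\to\mu^*$. Moreover, $\tilde d^k$ is not reset in Step 3, and $\tilde d^k=O(\|d^k\|^2)$.*

**Proof.** Since $\varepsilon_k\rho(x^k)\to0$, we have $I_k\subseteq I_*$. If $j\in I_*$, then $F(x^k)-f_j(x^k)\to0$, while $\mu_j(x^k)\to\mu_j^*>0$. Hence $F(x^k)-f_j(x^k)$ is a component of $\Phi(x^k)$, and

$$
F(x^k)-f_j(x^k)\le\rho(x^k)^2\le\varepsilon_*\rho(x^k)\le\varepsilon_k\rho(x^k).
$$

Therefore $I_k=I_*$. We may thus average (2.6) with the weights $\mu_j^*$, which gives

$$
q_k\le F(x^k)-L(x^k,\mu^*)-\nabla L(x^k,\mu^*)^Td^k\to0.
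$$

So $d^k\to0$, and $\lambda^k\to\mu^*$ by Lemma 2.2(ii). By (H5)(iii), all constraints of (2.2) then hold with equality, and

$$
r_j^k=f_j(x^k+d^k)-f_j(x^k)-g_j(x^k)^Td^k+\|d^k\|^\tau=O(\|d^k\|^2).
$$

The solution of (2.3) is

$$
\binom{\tilde d^k}{\tilde z_k}=-\tilde H_k^{-1}A_k\big(A_k^T\tilde H_k^{-1}A_k\big)^{-1}r^k.
$$

The matrix multiplying $r^k$ is bounded, because (H3) holds and $A_k$ tends to the full column rank matrix $N_{I_*}(x^*)$. Hence $\tilde d^k=O(\|d^k\|^2)$, and no reset occurs. □

Let $y^k=x^k+d^k+\tilde d^k$ be the corrected trial point. Then $y^k\to x^*$ and $y^k-x^k=d^k+o(\|d^k\|)$. Also $\nabla^2L(\cdot,\lambda^k)\to W$ uniformly on the convex hull of $x^*,x^k,y^k$. We may therefore use $W$ as the Hessian in Taylor expansions of $L(\cdot,\lambda^k)$ between these points, and (H6) becomes

$$
H_kd^k=Wd^k+o(\|d^k\|). \tag{4.1}
$$

**Lemma 4.2.** *The trial point satisfies*

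$$
\nabla L(y^k,\lambda^k)=o(\|d^k\|), \tag{4.2}
$$

$$
f_j(y^k)=F(y^k)+o(\|d^k\|^2),\qquad j\in I_*. \tag{4.3}
$$

**Proof.** By (2.5), $\nabla L(y^k,\lambda^k)=-H_kd^k+Wd^k+o(\|d^k\|)$, so (4.1) gives (4.2).

For $j\in I_*$, Lemma 4.1 and the second equation of (2.3) give

$$
\begin{aligned}
f_j(y^k)&=f_j(x^k+d^k)+g_j(x^k)^T\tilde d^k+O(\|d^k\|\,\|\tilde d^k\|)\\
&=F(x^k)+z_k+\tilde z_k-\|d^k\|^\tau+o(\|d^k\|^2).
\end{aligned}
$$

Only the error term depends on $j$. Since $y^k\to x^*$, the maximum $F(y^k)$ is attained at an index in $I_*$, and (4.3) follows. □

**Lemma 4.3.** *We have $t_k=1$ and $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$.*

**Proof.** *The unit step.* Expand $L(\cdot,\lambda^k)$ about $y^k$. The linear term is $o(\|d^k\|^2)$ by (4.2). Since $\lambda^k$ is supported on $I_*$, (4.3) and (4.1) give

$$
\begin{aligned}
F(x^k)\ge L(x^k,\lambda^k)&=L(y^k,\lambda^k)+\tfrac12(d^k)^TWd^k+o(\|d^k\|^2)\\
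&=F(y^k)+\tfrac12q_k+o(\|d^k\|^2).
\end{aligned}
$$

As $\alpha<\frac12$ and $q_k\ge a\|d^k\|^2$, it follows that $F(y^k)\le F(x^k)-\alpha q_k$. Thus $t_k=1$ and $x^{k+1}=y^k$.

*The rate.* We claim that $s_k:=\|y^k-x^*\|=o(\|d^k\|)$. Otherwise, along a subsequence, $\|d^k\|=O(s_k)$ and $(y^k-x^*)/s_k$ tends to a unit vector $v$. For $j\in I_*$,

$$
f_j(y^k)=F(x^*)+s_k\,g_j(x^*)^Tv+o(s_k).
$$

By (4.3), the numbers $g_j(x^*)^Tv$, $j\in I_*$, are therefore all equal. Their average with the weights $\mu_j^*$ is $\nabla L(x^*,\mu^*)^Tv=0$, so they all vanish. Hence $v^T\nabla L(x^*,\lambda^k)=0$. Expanding about $x^*$ and using (4.2), we get

$$
o(s_k)=v^T\nabla L(y^k,\lambda^k)=s_k\,v^TWv+o(s_k).
$$

This contradicts (H5)(ii) and proves the claim.

Finally, $\|x^k-x^*\|\ge\|y^k-x^k\|-s_k=(1+o(1))\|d^k\|$. Hence $s_k=o(\|x^k-x^*\|)$. □

**Theorem 4.1.** *Under (H1)–(H6), the whole sequence generated by Algorithm B converges to $x^*$, the step size is $t_k=1$ for all large $k$, and*

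$$
\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).
$$

**Proof.** There are $\delta>0$ and $k_0$ such that

$$
k\ge k_0,\quad\|x^k-x^*\|\le\delta\quad\Longrightarrow\quad\|x^{k+1}-x^*\|\le\tfrac12\|x^k-x^*\|.
$$

Otherwise we could select an infinite set $K$ of indices violating the last inequality along which $x^k\to x^*$, contrary to Lemma 4.3.

Since $x^*$ is an accumulation point, some iterate with $k\ge k_0$ lies within $\delta$ of $x^*$. From then on, the error is at least halved at each step, so $x^k\to x^*$. Lemma 4.3, with $K$ the set of all indices, gives the remaining assertions. □

## 5. Concluding remarks

We have proved the global convergence of the algorithm of [1] under (H1)–(H4), and its one-step superlinear convergence under (H1)–(H6). The local analysis rests on (4.2) and (4.3). Expanding the Lagrangian about the trial point gives the unit step, and expanding its gradient about the solution gives the rate. The proof also shows that the unit step eventually passes the monotone test, so the memory in (2.4) is not needed near $x^*$.

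As in [1], (H3) and (H6) are assumptions on the matrices $H_k$; we do not derive them from the BFGS update. The algorithm is unchanged, and we refer to [1] for numerical results.
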